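# Minimax Selection of Differential Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of search heuristics comes with a guarantee on utility, but with none on the error that remains. We ask how well this error can be minimized when the candidates are differential heuristics. We show how to choose 2d landmarks whose largest error is within a factor O(log n) of that of the best d landmarks, on any search graph with n states. If the two directions of a landmark can be stored separately, then (1+ε)d heuristics suffice. We prove that the logarithmic factor is optimal unless NP = ZPP, and determine how it falls as the budget grows. For the summed error, by contrast, the best achievable factor is n^{2±o(1)}.

## 1 Introduction

A *differential heuristic* stores the distances between one pivot state and all other states, and turns them into lower bounds with the triangle inequality. A search takes the maximum over several such tables. Memory usually allows only a few, so the pivots must be chosen with care.

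Rayner *et al.* [2013] posed this choice as the minimization of a loss, the total gap between heuristic values and true distances. They converted the loss into a submodular utility and showed that greedy selection attains 1−1/e of the best utility. The conversion preserves optimal solutions but not approximation ratios. Even if some subset is perfect, the guarantee allows 37% of the initial error to remain. The same work introduced *directed* differential heuristics (DDHs), which separate the distances to a pivot from the distances from it.

In this paper, we ask whether the loss itself can be approximated, and whether separating the two directions changes the answer. For the summed error we show that essentially nothing can be guaranteed. For the *largest* error we give a logarithmic approximation and a matching lower bound. Separating the directions does matter: it lowers the memory overhead needed for this guarantee from a factor of 2 to a factor of 1+ε.

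## 2 Background

Differential heuristics (DHs) [Sturtevant *et al.*, 2009] and the ALT heuristics for directed graphs [Goldberg and Harrelson, 2005] have prompted many selection methods. Minimizing the resulting search space is NP-hard [Bauer *et al.*, 2010]. Recently, Le and Ngo [2026] showed that the factor 1−1/e for utility is optimal for arbitrary pools and query distributions. They also bound the largest error in terms of the covering radius of the pivots. This does not compare the error with the best possible error: on a path, one pivot at an end is perfect although its covering radius is large.

The case of zero error has been studied in graph theory. The least number of DHs that are exact on all pairs is the *strong metric dimension* [Sebő and Tannier, 2004]. Oellermann and Peters-Fransen [2007] reduced it to vertex cover by extending each shortest path to a maximal one. It can therefore be approximated within 2, and no smaller constant is possible under the Unique Games Conjecture [DasGupta and Mobasheri, 2017]. Their reduction does not carry over to positive error, because errors accumulate as a path is extended. For positive error, the best guarantee we know of comes from greedy set cover [Johnson, 1974], which matches the best d heuristics using O(d log n). Our Theorem 1 contains the factor 2 at one extreme and, up to constants, the set cover bound at the other.

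Our methods draw on facility location. We pick disjoint balls as in k-center [Hochbaum and Shmoys, 1985]. Following such a step with greedy covering is an idea from asymmetric k-center [Panigrahy and Vishwanathan, 1998]. Our main lower bound uses lines with directions in convex position, a device from lower bounds for shortcuts and distance preservers [Hesse, 2003; Coppersmith and Elkin, 2006].

## 3 Minimax Selection of Differential Heuristics

We consider a strongly connected graph with n ≥ 2 states, positive rational edge costs, and true distances δ. A default heuristic $h^\emptyset$, possibly zero, is available at no cost. We assume that it is non-negative, admissible, and consistent in both arguments:

$$h(i,k)\le \delta(i,j)+h(j,k),\qquad h(i,k)\le h(i,j)+\delta(j,k). \tag{1}$$

Each pivot p defines two *candidates*. The one on the *from side* has value δ(p,j)−δ(p,i) on the pair (i,j), and the one on the *to side* has value δ(i,p)−δ(j,p). Both are admissible and satisfy line 1. Let C be the set of all 2n candidates.

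A DDH is a single candidate. A *landmark* consists of both candidates of one pivot. It is an ALT heuristic, or a DH if the graph is undirected.

### 3.1 Optimization Problem

For an ordered pair e = (i,j), let $r_c(e)\ge0$ be δ(i,j) minus the value of candidate c, and let $r_0(e)=\delta(i,j)-h^\emptyset(i,j)$. The *error* of H ⊆ C on e is the minimum of $r_c(e)$ over c ∈ H ∪ {0}. We consider two losses:

$$\mathcal L_1(H)=\sum_e\ \min_{c\in H\cup\{0\}} r_c(e),\qquad \mathcal L_\infty(H)=\max_e\ \min_{c\in H\cup\{0\}} r_c(e). \tag{2}$$

The first is the loss of Rayner *et al.* with uniform weights. The second gives a guarantee for every query: A* from i to j expands only states u with δ(i,u)+δ(u,j) ≤ δ(i,j)+$\mathcal L_\infty(H)$.

Fix a class of heuristics, either landmarks or DDHs. An *(α,β)-approximation* is a polynomial-time algorithm that, given a budget d ≥ 1, returns at most αd heuristics whose loss is at most β times the least loss of at most d heuristics. Greedy selection is not such an algorithm.

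**Proposition 1** *For either loss, greedy utility maximization over landmarks is not an (α,β)-approximation for any constant α and any finite β.*

*Proof.* Given a graph G, form the complete graph on its vertices with all costs 2. Let the default be 1 on the edges of G and 2 on other pairs of distinct vertices. A landmark is exact on pairs containing it and gives 0 elsewhere. So the loss is zero exactly for vertex covers of G, and greedy selection always picks a vertex covering the most new edges. This rule can need Ω(d log d) vertices when d suffice [Johnson, 1974]. □

### 3.2 Approximation Algorithm

We start from a linear relaxation. For τ ≥ 0, write $C_s(e)=\{c\in C: r_c(e)\le s\tau\}$. We seek non-negative masses x on C with

$$x(C_1(e))\ge1\quad\text{whenever } r_0(e)>\tau. \tag{3}$$

For DDHs we also require x(C) ≤ d. For landmarks, both candidates of pivot p must have the same mass $x_p$, and $\sum_p x_p\le d$.

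The optimal value $\mathcal L^*_\infty$ is one of the O(n³) numbers $r_c(e)$ with c ∈ C ∪ {0}. Let τ be the least of these for which the program is feasible, and fix a solution x. Then $\tau\le\mathcal L^*_\infty$.

Rounding a general covering program multiplies the budget by log n. We do better because a pivot is itself a state, so it belongs to pairs that must also be covered. Let e·c be the pair obtained from e = (i,j) by substituting the pivot of c for i, if c is on the from side, or for j otherwise. For candidates c, c′ on the same side with pivots p, p′, define the round-trip metric ρ(c,c′) = δ(p,p′)+δ(p′,p).

**Lemma 1** *For every pair e, every c ∈ C and every c′ ∈ C ∪ {0},*

$$r_{c'}(e)\le r_c(e)+r_{c'}(e\cdot c). \tag{4}$$

*If c and c′ are candidates on the same side, then*

$$r_{c'}(e\cdot c)+r_c(e\cdot c')=\rho(c,c'), \tag{5}$$

$$r_{c'}(e)\le r_c(e)+\rho(c,c'). \tag{6}$$

*Proof.* By symmetry, let c be on the from side with pivot p, so that $r_c(e)=\delta(p,i)+\delta(i,j)-\delta(p,j)$. Let h be the value function of c′. By line 1,

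$$\delta(i,j)-h(i,j)\le\delta(i,j)+\delta(p,i)-h(p,j)=r_c(e)+\delta(p,j)-h(p,j),$$

which is line 4. The two terms on the left of line 5 are δ(p′,p)+δ(p,j)−δ(p′,j) and δ(p,p′)+δ(p′,j)−δ(p,j), which sum to ρ(c,c′). Line 6 follows from lines 4 and 5, since errors are non-negative. □

Fix an integer k ≥ 1 and put t = 3k. The *ball* $B_c$ consists of the candidates c′ on the side of c with ρ(c,c′) ≤ 4tτ. For θ ∈ (0,1), give the from side the *threshold* θ and the to side the threshold 1−θ. Let μ = min{θ, 1−θ}. Call c *heavy* if $x(B_c)$ is at least the threshold of its side.

The next lemma is the core of the analysis. If neither the default nor a heavy candidate serves a pair well, then the pair is fractionally covered many times over.

**Lemma 2** *If $r_0(e)>t\tau$ and $C_t(e)$ contains no heavy candidate, then $x(C_t(e))\ge k\mu/4$.*

*Proof.* A *move* takes a pair a to a·c for some $c\in C_1(a)$. By line 4, a move lowers $r_0$ by at most τ, and

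$$C_s(a\cdot c)\subseteq C_{s+1}(a). \tag{7}$$

Hence every pair a within t−1 moves of e has $r_0(a)>\tau$ and $C_1(a)\subseteq C_t(e)$. So $C_1(a)$ has mass at least 1 and contains no heavy candidate.

We claim that from any e′ within t−3 moves of e, at most three moves lead to a pair e″ with

$$x\big(C_3(e')\setminus C_t(e'')\big)\ge\mu/4. \tag{8}$$

Start at a = e′ with both sides unmarked, and repeat the following step. The thresholds sum to 1, so there is a side on which $C_1(a)$ has mass at least that side's threshold. Let Y be the part of $C_1(a)$ on this side.

*Case 1: the side is unmarked, and for some c ∈ Y the set Y′ = {y ∈ Y : ρ(c,y) ≤ 2tτ} has mass at least x(Y)/2.* Mark the side with (c,Y′), move to a·c, and repeat.

*Case 2: the side is unmarked and there is no such c.* Draw c and c′ independently from Y in proportion to x. With probability above 1/2 we have ρ(c,c′) > 2tτ, and then line 5 gives $c'\notin C_t(a\cdot c)$ or $c\notin C_t(a\cdot c')$. These two events are equally likely. Thus some c ∈ Y has $x(Y\setminus C_t(a\cdot c))\ge x(Y)/4\ge\mu/4$. Stop at e″ = a·c.

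*Case 3: the side is marked with (c,Y′).* The endpoint of a on this side is still the pivot of c, so a·c = a. Since c is not heavy, $x(B_c)<x(Y)$, and some c′ ∈ Y has ρ(c,c′) > 4tτ. Stop at e″ = a·c′. For every y ∈ Y′, lines 6 and 5 give

$$r_y(e'')\ \ge\ r_c(e'')-2t\tau\ =\ \rho(c,c')-r_{c'}(a)-2t\tau\ >\ (2t-1)\tau\ \ge\ t\tau.$$

So Y′, which has mass at least μ/2, is disjoint from $C_t(e'')$.

Case 1 occurs at most twice. Therefore at most three moves are made, and by line 7 every set Y lies in $C_3(e')$. This proves line 8.

Apply the claim k times to obtain pairs $e=e_0,e_1,\dots,e_k$. By line 7, the sets $C_{t-3l}(e_l)$ are nested and decrease with l. By line 8, each of the k steps removes mass at least μ/4. □

The algorithm has two phases. In the first, we scan the candidates in decreasing order of $x(B_c)$, and make c a *center* if its ball is disjoint from those of all earlier centers. We select the set $K_\theta$ of heavy centers.

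Call a pair *open* if its error under $K_\theta$ exceeds 9tτ. Every heavy candidate is within round-trip distance 8tτ of a heavy center. So by line 6, if e is open, then $C_t(e)$ contains no heavy candidate and meets no ball of a heavy center. In particular, Lemma 2 applies to e.

In the second phase, we greedily hit the sets $C_t(e)$ of the open pairs, always adding the heuristic that hits the most remaining sets. The result H satisfies

$$\mathcal L_\infty(H)\le 9t\tau\le 27k\,\mathcal L^*_\infty. \tag{9}$$

To count the greedy picks, suppose that masses of total at most D give each of these sets mass at least m > 0. Each pick then hits at least a fraction m/D of the remaining sets. There are fewer than n² sets, so the number of picks is at most

$$\lceil 2D\ln n/m\rceil. \tag{10}$$

**Theorem 1** *For every integer α ≥ 2, landmark selection under $\mathcal L_\infty$ has an (α,β)-approximation with β = 27⌈32 ln n / α⌉.*

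*Proof.* Take θ = 1/2 and k = ⌈32 ln n / α⌉. The two sides have identical balls and masses, so if we scan them in the same order, $K_\theta$ consists of some number K of landmarks. Their balls are disjoint and each has mass at least 1/2. The pivots outside these balls therefore have total mass at most D = d−K/2, and D ≥ 0.

For an open pair e, Lemma 2 gives $x(C_t(e))\ge k/8$. Each pivot is counted at most twice, so the pivots of $C_t(e)$ have mass at least k/16. All of them lie outside the K balls. By line 10, the second phase adds at most ⌈αD⌉ ≤ αd−K landmarks. Line 9 completes the proof. □

In particular, 2d landmarks give a factor of O(log n). Under the Unique Games Conjecture, no constant α < 2 allows any finite β, since trying every d would approximate the strong metric dimension within α.

## 4 Separating the Two Directions

The factor 2 arose because a ball of mass 1/2 was charged for a whole landmark. With DDHs the two sides are paid for separately, so we can choose θ at random, as in the standard rounding for bipartite vertex cover. Lemma 2 weakens as θ approaches 0 or 1, but its cost is small on average.

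**Theorem 2** *For every ε ∈ (0,1], which may be part of the input, DDH selection under $\mathcal L_\infty$ has a (1+ε, β)-approximation with*

$$\beta=27\left\lceil \frac{16(2\ln n+1)\ln(4/\varepsilon)}{\varepsilon}\right\rceil .$$

*Proof.* Let k = β/27 and draw θ uniformly from [ε/8, 1−ε/8]. The centers do not depend on θ, and a center c is heavy with probability at most $x(B_c)/(1-\varepsilon/4)$. Their balls are disjoint, so

$$\mathbb E\,|K_\theta|\le \frac{d}{1-\varepsilon/4}.$$

If any pair is open, then m = kμ/4 is at most d by Lemma 2. Line 10 then bounds the number of greedy picks by (2 ln n+1)d/m. Since $\mathbb E[1/\mu]=2\ln(4/\varepsilon)/(1-\varepsilon/4)$,

$$\mathbb E\,|H|\le\frac{d}{1-\varepsilon/4}\left(1+\frac{8(2\ln n+1)\ln(4/\varepsilon)}{k}\right)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,d\le(1+\varepsilon)d.$$

The output depends on θ only through $K_\theta$, which takes O(n) values. We try them all and return the smallest output. Line 9 bounds its loss. □

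Taking ε = 1/(d+1) respects the budget exactly and gives β = O(d log(2d) log n). So DDHs admit a finite approximation with no extra memory, which landmarks conjecturally do not. It also follows that a smallest *perfect* set of DDHs can be found in polynomial time. That special case can be read off from the maximal-path argument of Oellermann and Peters-Fransen, whose vertex cover instance becomes bipartite when the directions are separated.

## 5 Hardness

We now prove three lower bounds. All of them hold on weighted undirected graphs with the zero default, and all use the same intermediate problem.

A *two-sided instance* consists of finite metric spaces X and X′ of diameter at most M, where M > 0, and functions f, b ≥ 0 on X × X′. We write δ for both metrics. Both f and g = f+b must be 1-Lipschitz in each argument. For a *cross pair* (u,u′) ∈ X × X′ and a set P of states, define

$$r_p(u,u')=\begin{cases}\delta(p,u)+g(u,u')-g(p,u') & p\in X,\\ \delta(p,u')+g(u,u')-g(u,p) & p\in X',\end{cases}$$

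$$\mathrm{err}_P(u,u')=\min\Big\{b(u,u'),\ \min_{p\in P}r_p(u,u')\Big\}.$$

The following lemma, proved in Appendix A, turns such an instance into a search graph.

**Lemma 3** *Let z = |X|+|X′| ≥ 4. In polynomial time one can build an undirected graph with zero default, consisting of 4z copies of the disjoint union of X and X′ and 2z auxiliary states, such that:*

*(a) Placing landmarks at all auxiliary states and at P in every copy gives error at most $\mathrm{err}_P$ on cross pairs within a copy, in either order, and error 0 on all other pairs.*

*(b) If a set H of DDHs has w members with pivots in a given copy, then there are sets $P_1,P_2$ with $|P_1|+|P_2|\le w$ such that, for all cross pairs in that copy, H has error at least $\mathrm{err}_{P_1}(u,u')$ on (u,u′) and at least $\mathrm{err}_{P_2}(u,u')$ on (u′,u).*

If |P| ≤ m with m ≥ 1, then the solution in (a) fits the budget d = 12zm in either class. An output of αd heuristics contains at most 2αd DDHs. Hence, with this budget,

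$$\text{some copy has } |P_1|\le 6\alpha m. \tag{11}$$

The first two reductions start from the gap version of *Hitting Set* [Raz and Safra, 1997; Dinur and Steurer, 2014]. The input is a set U, a family F of non-empty subsets of U, and an integer 1 ≤ κ ≤ |U|. Let N = |U|+|F|. For some constant $c_0\in(0,1)$ and $\Gamma=c_0\ln N$, it is NP-hard to distinguish *yes* instances, where κ elements meet every member of F, from *no* instances, where more than Γκ are needed. We may assume that N is large.

### 5.1 The Summed Loss

Since $\mathcal L_\infty\le\mathcal L_1\le n^2\mathcal L_\infty$, Theorems 1 and 2 approximate $\mathcal L_1$ within O(n² log n) for constant α and ε. This crude bound is essentially the best possible.

**Theorem 3** *Unless P = NP, neither class has an $(\alpha,n^{2-\eta})$-approximation under $\mathcal L_1$ for any constants α ≥ 1 and η > 0.*

*Proof.* Let X and X′ be copies of U ∪ F, with δ(s,A) = 1 if s ∈ A and distance M = 2 between all other distinct states. Put f(u,u′) = [u ∈ U]+[u′ ∈ U] and b = 1. All values $r_p$ are non-negative integers. For A ∈ F and p ∈ X, we have $r_p(A,u')=0$ exactly when p = A or p ∈ A. The same holds on the other side.

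Apply Lemma 3, with z = 2N, m = 2κ and d = 12zm. In the resulting metric, replace every state that represents a member of F by $T=N^q$ clones, where q is a constant. There are now n ≤ 20N²T states. Clones of one state are at mutual distance 1/n², and all other distances are inherited. Projecting clones back to their originals changes any error by at most 2/n².

In a yes instance, let P be a hitting set on both sides. Before cloning, only pairs of two elements have positive error. There are at most 16N³ such pairs, each with error at most 1. So the optimal loss is at most 18N³.

In a no instance, project the output and apply line 11. Some copy has $|P_1|\le12\alpha\kappa\le\Gamma\kappa$. On each side of this copy, some member of F neither belongs to $P_1$ nor contains an element of $P_1$. Otherwise, replacing each chosen set by one of its elements would give a small hitting set. The T² pairs of clones of these two members each have error at least 1/2.

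The ratio between the two cases is at least T²/(36N³), which exceeds $n^{2-\eta}$ when q > 7/η and N is large. □

### 5.2 The Logarithmic Factor

To match Theorem 1, we need the error to accumulate over a long sequence of moves, each of which requires hitting a set. We arrange copies of U in layers and join them by lines. Every line carries one member of F, and a good solution must hit that member somewhere along the line.

**Theorem 4** *There is a constant $c_1>0$ with the following property. Let α(n), β(n) ≥ 1 be polynomial-time computable, with $\alpha\beta\le c_1\ln n$ for large n. Unless NP = ZPP, neither class has an (α,β)-approximation under $\mathcal L_\infty$.*

*Proof.* We build an instance with $z=N^{10}$, so that n = 4z²+2z and ln n ≤ 21 ln N. Take $c_1=c_0/1008$, and put

$$t=\lfloor\beta\rfloor+1,\qquad V=tN^2,\qquad m=2t^2V\kappa,\qquad d=12zm.$$

Since t ≤ 2β, we have 24αt ≤ Γ ≤ N. Therefore

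$$6\alpha m\le \Gamma\kappa tV/2\le N^6/2. \tag{12}$$

*Construction.* Identify U with {1,…,|U|}. Let X consist of the integer triples (l,y,s) with 1 ≤ l ≤ t, 1 ≤ y ≤ (t+l)V and s ∈ U. Then |X| ≤ 2t²V|U| ≤ 2N⁶.

For each *direction* v ∈ {1,…,V}, the state (l,y,s) has offset $o_v=y-vl$ and lies on the *line* $(v,o_v)$. Label each line with an independent, uniformly random member of F. Define

$$f_v(l,y,s)=t\big((V^2-v^2)\,l+2vy\big),$$

$$b_v(l,y,s)=\begin{cases}t+1-l&\text{if } s \text{ is in the label of } (v,o_v),\\0&\text{otherwise.}\end{cases}$$

The distance between two states of X is the largest absolute difference between their values under the functions

$$f_v+t\,o_v,\qquad f_v-t\,o_v,\qquad f_v+b_v\qquad(1\le v\le V),\qquad\text{and}\quad s/N. \tag{13}$$

This is a metric, because $f_v$, $o_v$ and s determine the state. It satisfies

$$\delta(p,u)\ge|f_v(p)-f_v(u)|+t\,|o_v(p)-o_v(u)|. \tag{14}$$

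Let M be the larger of the diameter of X and the maximum of all the functions $f_v+b_v$. The space X′ consists of z−|X| *targets* at mutual distance M. Divide them as evenly as possible among the V ≤ N³ directions, so that each direction has more than N⁶ targets. For a target j of direction v, put $f(u,j)=f_v(u)$ and $b(u,j)=b_v(u)$. The Lipschitz conditions follow from lines 13 and 14 and the choice of M.

*Yes instances.* Let S be a hitting set of size κ, and let P contain all (l,y,s) with s ∈ S. Then |P| ≤ m. We show that $\mathrm{err}_P\le1$ everywhere.

Take u = (l,y,s) and a target j of direction v. We may assume $b_v(u)\ge2$, so l < t. Choose s′ ∈ S in the label of the line through u in direction v. The state p = (l+1, y+v, s′) lies on this line and in P.

Put λ = t(V²+v²). From u to p, each $f_w$ increases by λ−t(v−w)², which is positive. For w ≠ v, the terms $t\,o_w$ and $b_w$ each change by at most t(v−w)² in absolute value. For w = v, the offset is unchanged and $b_v$ drops by 1. So δ(p,u) = λ by line 13, and

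$$r_p(u,j)=\lambda-(\lambda-1)=1.$$

By Lemma 3(a) the optimum is at most 1, so the algorithm's loss is at most β < t.

*No instances.* Consider the tV² lines (v,o) with 0 ≤ o < tV. Say that P ⊆ X *misses* such a line if no state of P on it has its element in the line's label.

Fix P with |P| ≤ ΓκtV/2. Lines of one direction are disjoint, so at least tV²/2 of these lines contain at most Γκ states of P. The elements of those states do not form a hitting set. Each such line is therefore missed with probability at least 1/|F|, independently of the others. As N² ≥ 4|U||F|, the probability that P misses no line is at most

$$\exp\!\big(-tV^2/(2|F|)\big)\le\exp(-2t^2V|U|)\le e^{-|X|}.$$

By a union bound, with probability at least $1-(2/e)^{|X|}\ge1/2$, every such P misses a line. Suppose that this event holds.

Take $P_1$ from line 11. By line 12, $P_1\cap X$ misses some line (v,o), and some target j of direction v is not in $P_1$. Let u = (1, o+v, s), with s in the label of this line. Then b(u,j) = t.

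For a target $p\in P_1$, we have $r_p(u,j)=M+g(u,j)-g(u,p)\ge t$. For $p\in P_1\cap X$, line 14 gives

$$r_p(u,j)\ge t\,|o_v(p)-o|+t-b_v(p).$$

If p is on the missed line, then $b_v(p)=0$. Otherwise the first term is at least $t\ge b_v(p)$. In both cases $r_p(u,j)\ge t$. By Lemma 3(b), the algorithm's loss is at least t.

Testing whether the loss is below t thus accepts every yes instance, and rejects every no instance with probability at least 1/2. Hence NP ⊆ coRP, which implies NP = ZPP. □

### 5.3 Exact Budgets

Perfect sets of DDHs can be optimized exactly, so one might hope to take ε = 0 in Theorem 2 and keep a logarithmic factor. This is not possible.

**Theorem 5** *Let η > 0 be constant. Unless P = NP, DDH selection under $\mathcal L_\infty$ has no $(1,n^{1/2-\eta})$-approximation, and no $(1+\varepsilon,\,O(\varepsilon^{\eta-1}\log n))$-approximation with ε part of the input.*

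*Proof.* We reduce from the NP-complete *Set Splitting* problem [Garey and Johnson, 1979]. Given U and a family F of non-empty subsets, it asks for S ⊆ U such that every A ∈ F meets both S and U∖S. Let $m_0=\sum_{A\in F}|A|$, let $t=m_0^q$ for a constant q > 1/η, and put $m=tm_0$ and M = 3t².

For each A ∈ F, the space X has a target $j_A$ and a *chain* of states (l,s,A) with 1 ≤ l ≤ t and s ∈ A. Distinct states of one chain are at distance 2t·max{1, |l−l′|}. All other distinct states are at distance M. Let X′ be a copy of X, and define f and b symmetrically:

- Between (l,s,A) and $j_A$, put f = 2tl and b = t+1−l.
- Between two chain states with the same element s, put f = 0 and b = t.
- Otherwise put f = b = 0.

Both f and g lie in [0,M], and within a chain they vary by at most the distance. So they are 1-Lipschitz in each argument.

Suppose that S splits F. Let P contain the chain states of X with s ∈ S and those of X′ with s ∉ S, so |P| = m. Every pair of the second kind has an endpoint in P and hence error 0. A pair of the first kind has b = 1 if l = t. If l < t, then P contains a state p in layer l+1 of the same chain, and $r_p=2t-(2t-1)=1$. Thus $\mathrm{err}_P\le1$ everywhere.

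Conversely, suppose that |P| ≤ m and $\mathrm{err}_P<t$ everywhere. For a pair (u,u′) of the second kind, every p ∈ X∖{u} has g(p,u′) ≤ δ(p,u), and so $r_p\ge t$. The same holds in X′, so P contains u or u′. For each element s, it follows that P contains all chain states of s in X or all of them in X′. This uses the entire budget, so exactly one side is chosen for each s, and no target is chosen.

On the pair $((1,s,A),j_A)$ we have b = t, and every chain state outside the chain of A in X has $r_p\ge M$. So P meets this chain, and by symmetry it meets the chain of A in X′. The elements chosen in X therefore split F.

Now apply Lemma 3 with a budget of d = 4z(2m+1) DDHs. If F can be split, the optimum is at most 1. Otherwise, by part (b), a loss below t needs 2m+2 DDHs in every copy. This is more than (1+ε)d in total for ε = 1/(2m+2). Since n = O(m²) and $t=m^{q/(q+1)}$, both stated factors are below t on large instances. □

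## 6 Conclusion

This paper determined how well the loss of a set of differential heuristics can be approximated. With αd landmarks and α ≥ 2, the best factor for the largest error is Θ(1+(log n)/α). With DDHs, the factor Θ(log n) is already available at a budget of (1+ε)d for any fixed ε > 0. For the summed error, no constant increase in the budget gives a factor substantially below n². The results give a computational reason to store the two directions of a pivot separately, in addition to the empirical one found by Rayner *et al.*

Our results are theoretical, and we have neither optimized the constants nor tested the algorithms. For very small ε, Theorems 2 and 5 agree only in the exponent of 1/ε. It also remains open whether Theorem 4 holds assuming only P ≠ NP, and whether game maps allow a constant factor.

## A Realizing Two-Sided Instances

*Proof of Lemma 3.* Let Z be the disjoint union of X and X′. Extend the two metrics to Z in two ways: δ has cross distances M+g, and h has cross distances M+f. The Lipschitz and diameter conditions make both of them metrics. The difference δ−h equals b on cross pairs and 0 elsewhere.

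Let Δ be the diameter of (Z,δ). Take 4z copies of Z, with states in different copies at distance Δ, and form the complete graph with these costs. We define 2z functions ψ on its states. For each w ∈ Z, one function equals h(w,·) on every copy. The other z functions are constant on each copy, take values in {0,Δ}, and together distinguish all copies. This is possible because $2^z\ge4z$. Every ψ is 1-Lipschitz and has values in [0,Δ].

For each ψ, add an auxiliary state $a_\psi$, joined to every non-auxiliary state u at cost Δ+ψ(u). A detour through an auxiliary state costs at least 2Δ, so the existing distances are unchanged. Since ψ is 1-Lipschitz, $\delta(a_\psi,u)=\Delta+\psi(u)$. The landmark $a_\psi$ therefore has value |ψ(i)−ψ(j)| on non-auxiliary pairs.

Together, the auxiliary landmarks give exactly h within a copy. They are exact between copies, and on every pair with an auxiliary endpoint. A pivot in one copy gives 0 on pairs within another copy.

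It remains to consider a pivot p and a cross pair (u,u′) in the same copy. If p ∈ X, then δ(p,u′) ≥ M ≥ δ(p,u). Its from candidate thus has error $r_p(u,u')$ on (u,u′), and value at most 0 on (u′,u). Its to candidate has the same error on (u′,u), and value at most 0 on (u,u′). If p ∈ X′, the two candidates exchange roles.

This proves (a). For (b), let $P_1$ contain the pivots of the from candidates of H in X and of its to candidates in X′. Let $P_2$ contain the pivots of its other candidates in this copy. □

## References

[Bauer *et al.*, 2010] R. Bauer, T. Columbus, B. Katz, M. Krug, and D. Wagner. Preprocessing Speed-Up Techniques is Hard. In *CIAC*, pages 359–370, 2010.

[Coppersmith and Elkin, 2006] D. Coppersmith and M. Elkin. Sparse Sourcewise and Pairwise Distance Preservers. *SIAM Journal on Discrete Mathematics*, 20(2):463–501, 2006.

[DasGupta and Mobasheri, 2017] B. DasGupta and N. Mobasheri. On Optimal Approximability Results for Computing the Strong Metric Dimension. *Discrete Applied Mathematics*, 221:18–24, 2017. arXiv:1408.1390.

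[Dinur and Steurer, 2014] I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. In *STOC*, pages 624–633, 2014.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[Goldberg and Harrelson, 2005] A. V. Goldberg and C. Harrelson. Computing the Shortest Path: A* Search Meets Graph Theory. In *SODA*, pages 156–165, 2005.

[Hesse, 2003] W. Hesse. Directed Graphs Requiring Large Numbers of Shortcuts. In *SODA*, pages 665–669, 2003.

[Hochbaum and Shmoys, 1985] D. S. Hochbaum and D. B. Shmoys. A Best Possible Heuristic for the k-Center Problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.

[Johnson, 1974] D. S. Johnson. Approximation Algorithms for Combinatorial Problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.

[Le and Ngo, 2026] A. T. Le and V. Ngo. AAC: Admissible-by-Architecture Differentiable Landmark Compression for ALT. arXiv:2604.20744, 2026.

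[Oellermann and Peters-Fransen, 2007] O. R. Oellermann and J. Peters-Fransen. The Strong Metric Dimension of Graphs and Digraphs. *Discrete Applied Mathematics*, 155:356–364, 2007.

[Panigrahy and Vishwanathan, 1998] R. Panigrahy and S. Vishwanathan. An O(log* n) Approximation Algorithm for the Asymmetric p-Center Problem. *Journal of Algorithms*, 27(2):259–268, 1998.

[Rayner *et al.*, 2013] C. Rayner, N. Sturtevant, and M. Bowling. Subset Selection of Search Heuristics. In *IJCAI*, pages 637–643, 2013.

[Raz and Safra, 1997] R. Raz and S. Safra. A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. In *STOC*, pages 475–484, 1997.

[Sebő and Tannier, 2004] A. Sebő and E. Tannier. On Metric Generators of Graphs. *Mathematics of Operations Research*, 29(2):383–393, 2004.

[Sturtevant *et al.*, 2009] N. R. Sturtevant, A. Felner, M. Barrer, J. Schaeffer, and N. Burch. Memory-Based Heuristics for Explicit State Spaces. In *IJCAI*, pages 609–614, 2009.
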